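# Sharp Regularization Thresholds for ADMM-type Methods in Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how large the proximal parameter of the Gauss–Seidel ADMM for generalized Nash equilibrium problems has to be. The parameter is constant and common to all players. The pseudo-gradient is $\rho$-strongly monotone and $L$-Lipschitz with $\kappa=L/\rho$ large, the penalty term has curvature at most $L$, a KKT point exists, and the private convex costs are arbitrary.

For two players without a shared constraint, the threshold has order $L$, $L\kappa^{1/4}$, $L\kappa^{1/2}$ or $L\kappa$, according to whether the coupling is affine and zero-sum, zero-sum, affine, or arbitrary. A shared linear constraint raises the first two values to $L\kappa^{1/2}$. For general games with $N\ge3$ players, the threshold has order $L\kappa\log N$ without a shared constraint and $L\kappa\log^2N$ with one.

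For affine, pairwise zero-sum coupling, strong monotonicity is not needed. If the penalty term is dropped, a parameter of order $L\log N$ gives bounded iterates and an $O(1/T)$ ergodic rate.

## 1 Introduction

Let $\mathcal H_1,\dots,\mathcal H_N$ and $\mathcal Y$ be real Hilbert spaces, $N\ge2$, and let $\mathcal H:=\mathcal H_1\times\dots\times\mathcal H_N$. Our subject is the generalized Nash equilibrium problem (GNEP) in which player $\nu$ solves

$$\min_{x_\nu\in\mathcal H_\nu}\ \theta_\nu(x_\nu,x_{-\nu})+\varphi_\nu(x_\nu)\quad\text{s.t.}\quad Ax:=\sum_{i=1}^NA_ix_i=b. \tag{1}$$

The operators $A_i:\mathcal H_i\to\mathcal Y$ are bounded and linear, and $\theta_\nu$ is convex and differentiable in $x_\nu$. Each $\varphi_\nu$ is proper, convex and lower semicontinuous. It may take the value $+\infty$, so private constraints are included. We put $\varphi(x):=\sum_\nu\varphi_\nu(x_\nu)$ and write $F:=(\nabla_{x_\nu}\theta_\nu)_{\nu}$ for the pseudo-gradient.

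Börgens and Kanzow [3] extended the alternating direction method of multipliers (ADMM) to (1). The players minimize their augmented Lagrangians one after another, with penalty parameter $\beta$ and a proximal term of weight $\gamma$. They showed that $\gamma$ cannot be arbitrarily small, even for two players, and proved convergence for large $\gamma$. They also observed that their bound is not sharp, and they designed an adaptive variant because a large $\gamma$ makes the method slow. This leaves open how much regularization the method really needs.

Suppose that $F$ is $\rho$-strongly monotone and $L$-Lipschitz, that $\beta\|A\|^2\le L$, and that a KKT point exists. Put $\kappa:=L/\rho$. The condition of [3] is then met by a parameter of order $N^2L\kappa$, or $NL\kappa$ without a shared constraint. We prove that, for large $\kappa$ and a constant parameter common to all players, the exact orders are those in Table 1.

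**Table 1.** Order of the regularization threshold. The classes are defined in Section 3.1.

| Players | Coupling | No shared constraint | Shared constraint |
|---|---|---|---|
| $N=2$ | affine and zero-sum | $L$ | $L\kappa^{1/2}$ |
| $N=2$ | zero-sum | $L\kappa^{1/4}$ | $L\kappa^{1/2}$ |
| $N=2$ | affine | $L\kappa^{1/2}$ | $L\kappa^{1/2}$ |
| $N=2$ | arbitrary | $L\kappa$ | $L\kappa$ |
| $N\ge3$ | affine and pairwise zero-sum | $L\log N$ | $L\kappa\log^2N$ |
| $N\ge3$ | affine, or arbitrary | $L\kappa\log N$ | $L\kappa\log^2N$ |

Thus the dependence on $\kappa$ in [3] is optimal for general games, whereas the dependence on $N$ is only logarithmic. Two entries do not involve $\rho$. The theorem behind them holds for merely monotone games, and it covers shared constraints once the penalty term is removed.

Convergence for general monotone games can be obtained by changing the iteration. Sun, Wang and Zhao [14] use reflected gradients, and Latafat, Tatarenko and Bemporad [9] add a correction step. We study the uncorrected sweep.

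For two players with bilinear zero-sum coupling and no shared constraint, that sweep is the Arrow–Hurwicz method. Chambolle and Pock [4] obtained an $O(1/\sqrt T)$ rate for it under a boundedness assumption. He, You and Yuan [6] proved convergence for step sizes tied to a strong convexity modulus. The rate $O(1/T)$ was proved for unconstrained bilinear games in [1] and for matrix games with an interior equilibrium in [12]. Theorem 4.6 gives this rate for any number of players, arbitrary convex private costs and Hilbert spaces.

For nonlinear zero-sum games, the closest results known to us concern explicit alternating gradient steps without constraints. The complexity is $O(\kappa)$ locally [18] and $O(\kappa^{3/2})$ globally [10]. For alternating proximal best responses we find the exact global order $\kappa^{5/4}$.

Our main tool is an estimate for the correlation between subgradients and time-shifted iterates. It builds on the shift inequalities of Zames and Falb [17] and Willems and Brockett [16], and on the homotopy argument of Megretski and Rantzer [11]. The logarithms come from triangular truncation [8], whose role for linear Gauss–Seidel methods was found by Oswald [13]. The idea of constructing cycles by interpolation on roots of unity is taken from [5].

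Section 2 collects auxiliary results, and Section 3 states the algorithm and the main theorem. Sections 4 and 5 prove the upper and the lower bounds. Section 6 contains some final remarks.

## 2 Preliminaries

We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Basic Definitions

Let $\mathcal W$ be a Hilbert space. The scalar product and norm of $\ell^2(\mathbb Z;\mathcal W)$ are written $[\cdot,\cdot]$ and $\|\cdot\|_2$, and $\|w\|_\infty:=\sup_k\|w^k\|$. Operators on $\mathcal W$ act on sequences termwise. We put

$$(Sw)^k:=w^{k-1},\qquad \Delta:=I-S,\qquad Z_j:=S^{-j}+S^{j+1}\quad(j\in\mathbb Z).$$

Since $Z_j^*=S^{-1}Z_j$, every bounded operator $U$ on $\mathcal W$ satisfies

$$[USw-U^*w,\,Z_jw]=0. \tag{2}$$

We also fix a low-pass filter.

**Lemma 2.1.** *There are $\omega_0\in(0,1)$ and a convolution operator $\Pi$ with a real, even, summable kernel such that its symbol $\chi$ takes values in $[0,1]$, $\chi=1$ on $[-\omega_0,\omega_0]$, and the kernel of $\Pi\Delta$ has $\ell^1$-norm at most $1/8$.*

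*Proof.* Take a smooth even $\chi_0:\mathbb R\to[0,1]$ with support in $[-2,2]$ and $\chi_0=1$ on $[-1,1]$. Let $\psi_0$ be its inverse Fourier transform. The symbol $\chi_0(\cdot/\omega_0)$ has the kernel $\omega_0\psi_0(\omega_0j)$, whose total variation is at most $\omega_0\int|\psi_0'|$. Choose $\omega_0$ small. □

### 2.2 Basic Inequalities

**Lemma 2.2.** *If $\psi:\mathcal W\to[0,\infty)$ has a $\Lambda$-Lipschitz gradient, then*

$$\|\nabla\psi(u)\|^2\le2\Lambda\psi(u),\qquad \psi(u+v)\le\tfrac32\psi(u)+\tfrac32\Lambda\|v\|^2.$$

*Proof.* We have $0\le\psi(u+v)\le\psi(u)+\langle\nabla\psi(u),v\rangle+\frac\Lambda2\|v\|^2$. Minimizing over $v$ gives the first claim. The second then follows from Young's inequality. □

The dyadic argument of Rademacher and Menshov extends the bound for triangular truncation to nonlinear maps. Put $l_N:=\lceil\log_2N\rceil$.

**Lemma 2.3.** *Let $G:\mathcal H\to\mathcal H$ be $\Lambda$-Lipschitz. For $x,y\in\mathcal H$ put $z^\nu:=(y_1,\dots,y_\nu,x_{\nu+1},\dots,x_N)$. Then*

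$$\Big(\sum_\nu\|G_\nu(z^\nu)-G_\nu(y)\|^2\Big)^{1/2}\le\Lambda\, l_N\|x-y\|.$$

*In particular, the strictly upper block triangular part of a linear operator $M$ has norm at most $l_N\|M\|$.*

*Proof.* Let $\nu(l):=\min\{N,2^l\lceil\nu/2^l\rceil\}$, so that $\nu(0)=\nu$ and $\nu(l_N)=N$. Fix $l\ge1$ and split the indices into consecutive intervals $J$ of length $2^l$. On the right half of $J$ we have $\nu(l-1)=\nu(l)$. On the left half both numbers are constant, and $z^{\nu(l-1)}$ and $z^{\nu(l)}$ differ only in blocks belonging to $J$. Hence

$$\sum_{\nu\in J}\|G_\nu(z^{\nu(l-1)})-G_\nu(z^{\nu(l)})\|^2\le\Lambda^2\sum_{i\in J}\|x_i-y_i\|^2.$$

Sum over $J$, and apply the triangle inequality over $l=1,\dots,l_N$. □

### 2.3 Interpolation

In this subsection, spaces are Euclidean and index sets are finite.

**Lemma 2.4** ([15, Thm. 4], with all function values zero). *If $\langle p_i,u_i-u_j\rangle\ge\frac1{2\Lambda}\|p_i-p_j\|^2$ for all $i,j$, then there is a convex function $\Phi$ with $\Lambda$-Lipschitz gradient and $\nabla\Phi(u_i)=p_i$ for all $i$.*

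The next lemma is a smoothed form of convex-concave interpolation, cf. [7].

**Lemma 2.5.** *Let vectors $u_i,v_i,p_i,q_i$ and numbers $k_i$ satisfy*

$$\langle p_i,u_j-u_i\rangle+\langle q_j,v_j-v_i\rangle\le k_j-k_i\quad\text{for all }i,j. \tag{3}$$

*Then there is a convex-concave function $K$ with $2$-Lipschitz gradient and $\nabla K(u_j+p_j,\,v_j-q_j)=(p_j,q_j)$ for all $j$.*

*Proof.* For $\vartheta$ in the unit simplex let $p_\vartheta:=\sum\vartheta_ip_i$ and $v_\vartheta:=\sum\vartheta_iv_i$. Define

$$K(u,v):=\max_\vartheta\Big\{\sum_i\vartheta_i\big(k_i+\langle p_i,u-u_i\rangle\big)-\tfrac12\|p_\vartheta\|^2-\tfrac12\|v-v_\vartheta\|^2\Big\}.$$

The expression in braces is affine in $u$ and jointly concave in $(\vartheta,v)$, so $K$ is convex-concave. If $\vartheta,\vartheta'$ are maximizers at $(u,v),(u',v')$, adding their optimality conditions gives

$$\|p_\vartheta-p_{\vartheta'}\|^2+\|v_\vartheta-v_{\vartheta'}\|^2\le\langle p_\vartheta-p_{\vartheta'},u-u'\rangle+\langle v_\vartheta-v_{\vartheta'},v-v'\rangle.$$

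Thus $(p_\vartheta,v_\vartheta)$ is a nonexpansive function of $(u,v)$. By Danskin's theorem $\nabla K=(p_\vartheta,v_\vartheta-v)$, which is $2$-Lipschitz.

At the point $(u_j+p_j,v_j-q_j)$ and the $j$-th vertex of the simplex, the derivative with respect to $\vartheta_i$ is $k_i+\langle p_i,u_j-u_i\rangle-\langle q_j,v_i\rangle$. By (3) it is largest for $i=j$, so this vertex is a maximizer. □

## 3 The Regularized ADMM Method

### 3.1 Assumptions

**Assumption 3.1.** The mapping $F$ is $\rho$-strongly monotone and $L$-Lipschitz on $\mathcal H$, with $\rho>0$. The penalty parameter $\beta>0$ satisfies $\beta\|A\|^2\le L$. There is a variational KKT point $(x^*,\mu^*)$, that is,

$$0\in\partial\varphi(x^*)+F(x^*)+A^*\mu^*,\qquad Ax^*=b.$$

The point $x^*$ is then the unique variational equilibrium. "No shared constraint" means $\mathcal Y=\{0\}$, in which case a KKT point always exists. We regard this as a special case of (1). The coupling is called

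- *zero-sum* if $N=2$ and $F=(\nabla_1K,-\nabla_2K)$ for a differentiable function $K$;
- *affine* if $F(x)=Mx+F(0)$ with a linear operator $M$;
- *affine and pairwise zero-sum* if, in addition, $M_{\nu i}=-M_{i\nu}^*$ for all $\nu\ne i$.

The blocks $M_{\nu\nu}$ are self-adjoint because they are Hessians. None of these definitions restricts $\varphi$.

### 3.2 Statement of Algorithm and Main Result

The following is [3, Algorithm 4.1] with a common regularization parameter.

**Algorithm 3.2.** Choose $(x^0,\mu^0)\in\mathcal H\times\mathcal Y$ and $\gamma>0$. For $k=1,2,\dots$ do the following.

(S.1) For $\nu=1,\dots,N$, write $x[u]:=(x^k_1,\dots,x^k_{\nu-1},u,x^{k-1}_{\nu+1},\dots,x^{k-1}_N)$ and compute

$$x^k_\nu:=\arg\min_u\Big\{\theta_\nu(x[u])+\varphi_\nu(u)+\langle\mu^{k-1},A_\nu u\rangle+\tfrac\beta2\|Ax[u]-b\|^2+\tfrac\gamma2\|u-x_\nu^{k-1}\|^2\Big\}.$$

(S.2) Set $\mu^k:=\mu^{k-1}+\beta(Ax^k-b)$.

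**Theorem 3.3.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Consider the problems satisfying Assumption 3.1 in one of the classes of Table 1, and let $\Gamma$ be the corresponding entry.*

*(a) If $\gamma\ge C\Gamma$, then on every problem of the class and from every starting point, $\sum_k\|x^k-x^*\|^2<\infty$ and $\mu^k$ converges weakly to a multiplier.*

*(b) If $\kappa\ge\kappa_0$ and $0<\gamma\le c\Gamma$, then the class contains a problem with $\mathcal H_\nu=\mathbb R^2$ and $\varphi=0$ on which $\|x^k-x^*\|$ is constant and positive for some starting point.*

*(c) Let $N=2$, $\kappa\ge\kappa_0$ and $\epsilon\in(0,\frac12]$, and let there be no shared constraint. For the best choice of $\gamma$, the worst-case number of iterations needed to reduce $\|x^k-x^*\|$ by the factor $\epsilon$ has order $(\Gamma/\rho)\log(1/\epsilon)$. In the four classes, $\Gamma/\rho$ equals $\kappa$, $\kappa^{5/4}$, $\kappa^{3/2}$ and $\kappa^2$.*

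In the convergence proofs we translate $(x^*,\mu^*)$ to the origin and replace $F$ and $\varphi$ by

$$F(x^*+\cdot)-F(x^*),\qquad \varphi(x^*+\cdot)-\varphi(x^*)+\langle F(x^*)+A^*\mu^*,\cdot\rangle.$$

This changes neither the iteration nor the class. We may therefore assume

$$b=0,\qquad F(0)=0,\qquad \varphi_\nu\ge\varphi_\nu(0)=0. \tag{4}$$

## 4 Convergence

### 4.1 General Games

By Lemma 2.3, applied to $F+\beta A^*A$, the optimality conditions in (S.1) read

$$\gamma\Delta x^k+F(x^k)+A^*\mu^k+v^k+n^k=0,\qquad n^k\in\partial\varphi(x^k),\qquad\|v^k\|\le2Ll_N\|\Delta x^k\|. \tag{5}$$

As in [3], we test with $x^k$. With $V_k:=\frac\gamma2\|x^k\|^2+\frac1{2\beta}\|\mu^k\|^2$, this gives

$$V_k-V_{k-1}+\tfrac\gamma2\|\Delta x^k\|^2+\rho\|x^k\|^2\le2Ll_N\|\Delta x^k\|\|x^k\|. \tag{6}$$

**Lemma 4.1.** *Under Assumption 3.1, if $\sum_k\|x^k-x^*\|^2<\infty$, then $\mu^k$ converges weakly to a multiplier.*

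*Proof.* The right-hand side of (6) is summable, so $V_k$ converges. The KKT point used in (4) was arbitrary, hence $\|\mu^k-\mu^*\|$ converges for every multiplier $\mu^*$. By (5) and the strong-weak closedness of the graph of $\partial\varphi$, every weak accumulation point of $\mu^k$ is a multiplier. Opial's lemma [2, Lem. 2.47] gives the claim. □

**Theorem 4.2.** *Let Assumption 3.1 hold. Suppose that $\gamma\ge4L\kappa l_N^2$, or that there is no shared constraint and $\gamma\ge7L\kappa l_N$. Then $\sum_k\|x^k-x^*\|^2<\infty$.*

*Proof.* In the first case, (6) and Young's inequality give

$$V_k+\tfrac\rho2\|x^k\|^2\le V_{k-1}. \tag{7}$$

In the second case, we also test (5) with $\Delta x^k$. For $k\ge2$ this yields

$$\gamma\|\Delta x^k\|^2+\varphi(x^k)-\varphi(x^{k-1})\le L\|x^k\|\|\Delta x^k\|+2Ll_N\|\Delta x^k\|^2.$$

Add $l_N$ times this inequality to (6), and use

$$3Ll_N\|\Delta x^k\|\|x^k\|\le\tfrac\rho2\|x^k\|^2+\tfrac92L\kappa l_N^2\|\Delta x^k\|^2.$$

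The nonnegative quantity $V_k+l_N\varphi(x^k)$ then decreases by at least $\frac\rho2\|x^k\|^2$ in step $k$. □

### 4.2 A Correlation Estimate

The smaller thresholds all follow from the analysis of one model iteration. Let $\mathcal W$ be a product of at least two Hilbert spaces $\mathcal W_\nu$. For $w\in\mathcal W$ we write $y:=(w_1,w_2)$, and we pad vectors of $\mathcal W_1\times\mathcal W_2$ with zeros where needed. The data are:

- a strictly upper block triangular bounded operator $U$ on $\mathcal W$;
- a self-adjoint, positive semidefinite, bounded operator $Q$ on $\mathcal W_1\times\mathcal W_2$;
- a convex-concave function $K$ on $\mathcal W_1\times\mathcal W_2$ with $L_K$-Lipschitz gradient, $K(0)=0$ and $\nabla K(0)=0$;
- a function $f(w)=\sum f_\nu(w_\nu)$, where $f_\nu$ is convex and lower semicontinuous with $f_\nu\ge f_\nu(0)=0$.

Consider the game with private costs $f_\nu$ and pseudo-gradient $(U-U^*)w+Qy+(\nabla_1K(y),-\nabla_2K(y))$. Its proximal Gauss–Seidel sweep is

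$$\gamma\Delta w^k+(Uw^{k-1}-U^*w^k)+e^k+g^k+n^k=0\qquad(k\ge1), \tag{8}$$

where

$$n^k\in\partial f(w^k)+Qy^k,\qquad e^k:=(-Q_{12}\Delta y_2^k,\,0),$$
$$g^k:=\nabla h^k(y^k),\qquad h^k(u):=K(u_1,y_2^{k-1})-K(y_1^k,u_2).$$

Each $h^k$ is convex, and $\langle n^k,w^k\rangle\ge\langle Qy^k,y^k\rangle\ge0$. We aim at the estimate

$$\gamma\sup_{k\ge1}\|w^k\|^2+\sum_{k\ge1}\langle n^k,w^k\rangle\le C_*\gamma\|w^0\|^2. \tag{9}$$

It suffices to prove it for runs that are already known to be square summable.

**Lemma 4.3.** *Let $C_*\ge1$. Suppose that, for every $\varepsilon>0$, estimate (9) holds for all square summable runs of (8) with $f$ replaced by $f+\frac\varepsilon2\|\cdot\|^2$. Then (9) holds for every run of (8).*

*Proof.* Let $\mathcal T_\varepsilon$ denote one sweep of the perturbed iteration, so $\mathcal T_\varepsilon0=0$. Each block of $\mathcal T_\varepsilon w$ is the zero of a $(\gamma+\varepsilon)$-strongly monotone operator that depends Lipschitz continuously on $w$ and on the preceding blocks. Induction over the blocks gives a number $C_1$, independent of $\varepsilon,\varepsilon'\ge0$, such that

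$$\|\mathcal T_\varepsilon w-\mathcal T_{\varepsilon'}w'\|\le\frac{C_1}{\gamma+\varepsilon}\big(\|w-w'\|+|\varepsilon-\varepsilon'|\,\|w'\|\big). \tag{10}$$

Call $\varepsilon$ *good* if all runs of $\mathcal T_\varepsilon$ are square summable. By (10), all large $\varepsilon$ are good.

Fix $\varepsilon_0>0$, and let $\varepsilon\ge\varepsilon_0$ be good. Then (9) gives $\sum_{k\ge1}\|w^k\|^2\le C_*\gamma\|w^0\|^2/\varepsilon_0$. Applied to the run starting at $w^k$, it also gives $\|w^T\|^2\le C_*\|w^k\|^2$ for $k\le T$. Hence

$$T\|w^T\|^2\le C_*^2\gamma\|w^0\|^2/\varepsilon_0. \tag{11}$$

So $\|\mathcal T_\varepsilon^Tw\|\le\frac14\|w\|$ for all $w$, with $T$ independent of $\varepsilon$. By (10), $\|\mathcal T_{\varepsilon'}^Tw\|\le\frac12\|w\|$ for all $\varepsilon'\ge0$ in a neighborhood of $\varepsilon$ whose radius does not depend on $\varepsilon$. These $\varepsilon'$ are good. It follows that every $\varepsilon\ge\varepsilon_0$ is good, and hence every $\varepsilon>0$.

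Finally, let $\varepsilon\to0$. By (10) and (8), $w^k$ and $n^k$ converge for each $k$. Thus (9) passes to the limit on every finite horizon. □

Now take a square summable run and put $R:=\|w^0\|$. We overwrite $w^0$ by $0$, set $w^k=n^k=0$ for $k\le0$, and define $e,g,h^k$ by the formulas above. If $\|U\|+\|Q\|+L_K\le\gamma$, we obtain an equation in $\ell^2(\mathbb Z;\mathcal W)$:

$$\gamma\Delta w+(USw-U^*w)+e+g+n=d,\qquad d^k=0\ \ (k\ne1),\qquad\|d^1\|\le2\gamma R. \tag{12}$$

**Proposition 4.4.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds if $\|U\|+\|Q\|+L_K\le c_0\gamma$. For every square summable run there is a finite number $B$ with*

$$\sup_j|[n,S^jw]|\le B,\qquad\gamma\|w\|_\infty^2\lesssim B,\qquad B\lesssim\gamma R^2+\|Q\|\,\|\Delta y\|_2^2+L_K\|\Delta^2y\|_2^2. \tag{13}$$

The idea is simplest when $Q=0$, $K=0$ and $d$ is ignored. By convexity, the correlation $j\mapsto[n,S^jw]$ is maximal at $j=0$. By (2), it is odd about $j=\frac12$. It therefore falls from its maximum to its minimum in a single step. Low frequencies cannot produce such a jump, and high frequencies contribute with the opposite sign. So the maximum must vanish.

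*Proof.* The proof has four parts.

*Part 1: a reflection identity.* The vector $n^k$ is a subgradient at $w^k$ of $\tilde f(w):=f(w)+\frac12\langle Qy,y\rangle$. Since $0\le\tilde f(w^k)\le\langle n^k,w^k\rangle$ and $|K(u)|\le\frac{L_K}2\|u\|^2$, all series below converge absolutely. Define

$$a_j:=[n,w-S^{-j}w]=\sum_k\big(\tilde f(w^{k+j})-\tilde f(w^k)-\langle n^k,w^{k+j}-w^k\rangle\big),$$
$$D^k(u):=h^k(u)-h^k(y^k)-\langle g^k,u-y^k\rangle,\qquad\sigma_j:=\sum_kD^k(y^{k+j}).$$

All summands are nonnegative, and $a_0=\sigma_0=0$. Since $0$ is a saddle point of $K$, we have $h^k(0)\le0$, and so

$$\langle g^k,y^k\rangle\ge h^k(y^k). \tag{14}$$

Consequently $E:=[n,w]+\sum_k\big(\langle g^k,y^k\rangle-h^k(y^k)\big)$ satisfies $E\ge[n,w]\ge0$.

Shifting the summation index in the definition of $h^k$ shows that $\sum_k\big(h^k(y^{k+j})+h^k(y^{k-1-j})\big)=0$. Using (12), and (2) for both $U$ and $I$, we get

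$$a_j+a_{-1-j}+\sigma_j+\sigma_{-1-j}=2E-[n+g,Z_jw]=2E-[d-e,Z_jw]. \tag{15}$$

Identity (2) also gives $[Q_{11}\Delta y_1,Z_jy_1]=0$. Hence

$$[e,Z_jw]=-[\Delta(Qy)_1,Z_jy_1]=-[(Qy)_1,Z_j\Delta^*y_1].$$

Therefore $|[d-e,Z_jw]|\le\delta$, where

$$\delta:=4\gamma R\|w\|_\infty+2\|Qy\|_2\|\Delta y\|_2.$$

Put $B:=2E+\delta$. Then (15), for general $j$ and for $j=0$, yields

$$0\le a_j+\sigma_j\le B,\qquad a_{-1}+\sigma_{-1}\ge B-2\delta. \tag{16}$$

Since $[n,S^jw]=[n,w]-a_{-j}$, the first claim in (13) follows.

*Part 2: the nonlinear term.* The point $y^{k-1}$ differs from $\frac12(y^k+y^{k-2})$ by $\frac12\Delta^2y^k$. The function $D^k$ is convex and vanishes at $y^k$. Lemma 2.2 therefore gives

$$\sigma_{-1}\le\tfrac34\sigma_{-2}+L_K\|\Delta^2y\|_2^2\le\tfrac34B+L_K\|\Delta^2y\|_2^2. \tag{17}$$

We next show that

$$\|\Delta^2g\|_2^2\lesssim L_KB+L_K^2\|\Delta^2y\|_2^2. \tag{18}$$

Consider $g_1^{k+1}-2g_1^k+g_1^{k-1}$, where $g_1^i=\nabla_1K(y_1^i,y_2^{i-1})$. For $i=k\pm1$, replace $y_1^i$ by $y_1^k$. The error is a block of $\nabla D^i(y^k)$, so its squared norm is at most $2L_KD^i(y^k)$. In the middle term, replace $y_2^{k-1}$ by $v:=\frac12(y_2^k+y_2^{k-2})$, with an error of at most $L_K\|\Delta^2y^k\|$. What remains is $-\nabla\psi(y_1^k)$, where

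$$\psi(u):=2K(u,v)-K(u,y_2^k)-K(u,y_2^{k-2}).$$

Concavity of $K(u,\cdot)$ gives $\psi\ge0$ on all of $\mathcal W_1$, and $\nabla\psi$ is $4L_K$-Lipschitz. The value $\psi(y_1^k)$ is a second difference of the $u_2$-part of $D^k$, so it is at most $D^k(y^{k-2})$. By Lemma 2.2,

$$\|\nabla\psi(y_1^k)\|^2\le8L_KD^k(y^{k-2}).$$

The expression $g_2^k-2g_2^{k-1}+g_2^{k-2}$ is handled in the same way. One freezes the second argument at $y_2^{k-1}$ and uses the nonnegative function

$$K(y_1^k,\cdot)+K(y_1^{k-2},\cdot)-2K\big(\tfrac12(y_1^k+y_1^{k-2}),\cdot\big),$$

whose value at $y_2^{k-1}$ is at most $D^k(y^{k-2})$. Summing over $k$ and using $\sigma_j\le B$ proves (18).

*Part 3: frequency splitting.* We split $a_{-1}=[n,\Delta w]$ by means of Lemma 2.1. The first claim in (13) gives $[n,\Pi\Delta w]\le B/8$.

In $[n,(I-\Pi)\Delta w]$ we substitute $n$ from (12). The contribution of $d$ is at most $2\delta$. The map $w\mapsto USw-U^*w+e$ is a convolution whose symbol has norm at most $2c_0\gamma$. For small $c_0$, this is at most $\frac\gamma2|1-e^{-i\omega}|$ on the support of $1-\chi$. Parseval's identity gives

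$$[n,(I-\Pi)\Delta w]\le2\delta+\int_{-\pi}^\pi(1-\chi)\Big(\|\hat g\|\,\|\widehat{\Delta w}\|-\tfrac\gamma2\|\widehat{\Delta w}\|^2\Big)\frac{d\omega}{2\pi}\le2\delta+\frac C\gamma\|\Delta^2g\|_2^2.$$

The last step uses Young's inequality and the bound $1-\chi\lesssim|1-e^{-i\omega}|^4$. Together with (16), (17) and (18), we obtain

$$B-2\delta\le\big(\tfrac78+Cc_0\big)B+2\delta+CL_K\|\Delta^2y\|_2^2.$$

For small $c_0$, this means

$$B\lesssim\delta+L_K\|\Delta^2y\|_2^2. \tag{19}$$

*Part 4: the supremum.* Test the $k$-th equation in (12) with $w^k+w^{k-1}$ and sum over $k\le T$. The terms contribute as follows.

- The first two terms telescope to $\gamma\|w^T\|^2-\langle Uw^T,w^T\rangle$.
- Since $\langle n^k,w^k\rangle\ge\tilde f(w^k)$ and $\tilde f\ge0$, the term $n$ contributes at least $-a_{-1}$.
- By (14), $\langle g^k,y^k+y^{k-1}\rangle\ge h^k(y^k)+h^k(y^{k-1})-D^k(y^{k-1})$. Moreover, $h^k(y^k)+h^k(y^{k-1})=K(y^{k-1})-K(y^k)$. So $g$ contributes at least $-K(y^T)-\sigma_{-1}$.
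- Write $e_1=Q_{11}\Delta y_1-\Delta(Qy)_1$ and sum by parts. The contribution of $e$ is then at most $3\|Q\|\|w^T\|^2+\delta$ in absolute value.
- The term $d$ contributes at most $\delta$.

As $\delta\le B$, we get $\gamma\|w\|_\infty^2\lesssim B$ for small $c_0$. Also $\|Qy\|_2^2\le\|Q\|\,[n,w]\le\|Q\|B$. Thus

$$\delta\lesssim B^{1/2}\big(\gamma^{1/2}R+\|Q\|^{1/2}\|\Delta y\|_2\big).$$

Inserting this into (19) and applying Young's inequality completes the proof. □

### 4.3 Games with Zero-Sum or Affine Coupling

To bring Algorithm 3.2 into the form (8), we treat $w_{N+1}:=\mu/\sqrt{\beta\gamma}$ as the strategy of an additional last player with $f_{N+1}=0$. Step (S.2) becomes $\gamma\Delta w_{N+1}^k-\sqrt{\beta\gamma}\,Ax^k=0$, and the last block column of $U$ is $\sqrt{\beta\gamma}\,A^*$, of norm at most $\sqrt{L\gamma}$. In the original variables,

$$R^2=\|x^0-x^*\|^2+\frac1{\beta\gamma}\|\mu^0-\mu^*\|^2.$$

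**Theorem 4.5.** *Let $N=2$ and let Assumption 3.1 hold. Suppose that one of the following conditions holds with a sufficiently large absolute constant $C$:*

*(i) the coupling is affine or zero-sum, and $\gamma\ge CL\kappa^{1/2}$;*

*(ii) the coupling is zero-sum, there is no shared constraint, and $\gamma\ge CL\kappa^{1/4}$.*

*Then $\sup_k\|x^k-x^*\|\lesssim R$ and $\sum_{k\ge1}\|x^k-x^*\|^2\lesssim\gamma R^2/\rho$.*

*Proof.* Here $y=x$. Put $f_\nu:=\varphi_\nu+\frac\rho2\|\cdot\|^2$ for $\nu=1,2$. The mapping $F-\rho I$ is monotone and $L$-Lipschitz.

In the zero-sum case, $F-\rho I$ comes from a convex-concave $K$ with $L_K\le L$, and we take $Q:=\beta A^*A$. In the affine case we take $K:=0$, let $Q$ be $\beta A^*A$ plus the symmetric part of $M-\rho I$, and let $U_{12}$ be the corresponding block of the skew part of $M$. In both cases Algorithm 3.2 is (8), and the hypothesis of Proposition 4.4 holds for large $C$.

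By Lemma 4.3, it suffices to prove (9) for square summable runs with $f+\frac\varepsilon2\|\cdot\|^2$ in place of $f$. For such a run,

$$\rho\|x\|_2^2+\beta\|Ax\|_2^2\le[n,w]\le B.$$

In each block, the subgradients of the private cost have a nonnegative product with $\Delta w_\nu$, just as $a_{-1}\ge0$. Testing the last block of (12) with $\Delta w_3$ therefore gives $\|\Delta w_3\|_2\le2R+\sqrt{B/\gamma}$. Consequently

$$\sqrt{\beta\gamma}\,\big|[SA^*w_3,\Delta x]\big|=\sqrt{\beta\gamma}\,\big|[\Delta w_3,Ax]\big|\lesssim\gamma R^2+B.$$

The other coupling terms in the first two blocks have norm $\lesssim L\|x\|_2$. Testing these blocks with $\Delta x$ gives

$$\|\Delta x\|_2^2\lesssim R^2+\frac{L^2}{\gamma^2}\|x\|_2^2+\frac B\gamma. \tag{20}$$

In case (i), we use $\|\Delta^2x\|_2\le2\|\Delta x\|_2$. Then (13) and (20) yield

$$B\lesssim\gamma R^2+\Big(\frac{L^3}{\rho\gamma^2}+\frac L\gamma\Big)B.$$

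In case (ii), we have $w=x$, $U=0$ and $Q=0$. Apply $\Delta$ to (12) and test with $\Delta^2x$. We have $\|\Delta g\|_2\lesssim L\|\Delta x\|_2$, and $|[\Delta n,\Delta^2x]|\le8B$ by the first claim in (13). Hence

$$\|\Delta^2x\|_2^2\lesssim R^2+\frac{L^2}{\gamma^2}\|\Delta x\|_2^2+\frac B\gamma.$$

Now (13) and (20) yield

$$B\lesssim\gamma R^2+\Big(\frac{L^5}{\rho\gamma^4}+\frac L\gamma\Big)B.$$

In both cases the last term can be absorbed when $C$ is large. Thus $B\lesssim\gamma R^2$, which gives (9) with an absolute constant. Since $\langle n^k,w^k\rangle\ge\rho\|x^k\|^2$, the theorem follows. □

The next result does not require strong monotonicity. It uses the Nikaido–Isoda function

$$\Psi(x,y):=\sum_\nu\big(\theta_\nu(x)+\varphi_\nu(x_\nu)-\theta_\nu(y_\nu,x_{-\nu})-\varphi_\nu(y_\nu)\big).$$

**Theorem 4.6.** *Let Assumption 3.1 hold with $\rho=0$ allowed, and let the coupling be affine and pairwise zero-sum. Run Algorithm 3.2 without the term $\frac\beta2\|Ax[u]-b\|^2$ in (S.1); this is no change if there is no shared constraint. If $\gamma\ge CL\log N$ with a sufficiently large absolute constant $C$, then the following statements hold.*

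*(a) $\|x^k-x^*\|^2+\frac1{\beta\gamma}\|\mu^k-\mu^*\|^2\lesssim R^2$ for all $k$.*

*(b) For all $y\in\operatorname{dom}\varphi$ with $Ay=b$, the averages $\bar x^T:=\frac1T\sum_{k=1}^Tx^k$ satisfy*

$$\|A\bar x^T-b\|\lesssim\frac{\sqrt{\gamma/\beta}\,R}T,\qquad\Psi(\bar x^T,y)+\langle\mu^*,A\bar x^T-b\rangle\lesssim\frac{\gamma R\,(R+\|y-x^*\|)}T.$$

*(c) If the cost of player $\nu$ is $\rho_\nu$-strongly convex in $x_\nu$, then $\sum_{k\ge1}\|x_\nu^k-x_\nu^*\|^2\lesssim\gamma R^2/\rho_\nu$.*

*Proof.* The iteration is (8) with $Q=0$, $K=0$ and $f_\nu:=\varphi_\nu+\frac12\langle M_{\nu\nu}\cdot,\cdot\rangle$. The operator $U$ consists of the strictly upper triangular part of $M$ and the multiplier column. By Lemma 2.3, $\|U\|\le Ll_N+\sqrt{L\gamma}\le c_0\gamma$.

Proposition 4.4 and Lemma 4.3 now give (9) with an absolute constant. This proves (a) and (c). The first bound in (b) follows from $A\bar x^T-b=(\mu^T-\mu^0)/(\beta T)$.

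For the second bound, put $J:=U-U^*$ and $v:=(y,0)$ in the normalization (4), and let $\bar w^T$ be the average of $w^1,\dots,w^T$. The quantity to be estimated equals $f(\bar w^T)-f(v)-\langle J\bar w^T,v\rangle$. Summing (8) and using (a), we get

$$\Big\|TJ\bar w^T+\sum_{k=1}^Tn^k\Big\|\lesssim\gamma R.$$

Moreover, $f(w^k)-f(v)+\langle n^k,v\rangle\le\langle n^k,w^k\rangle$. Sum this over $k$, and use (9) and the convexity of $f$. □

If $A_\nu^*A_i=0$ for all $\nu\ne i$, the penalty term is separable and can be added to $f$. Statements (a) and (c) then hold for the unmodified algorithm. The counterexample in [3, Sec. 4.3] is of this type, so with a common parameter its threshold does not grow as the monotonicity modulus decreases.

## 5 Necessity of Regularization

We now prove Theorem 3.3(b). All examples have $\mathcal H_\nu=\mathbb C$ with the scalar product $\operatorname{Re}(\bar uv)$, $\varphi=0$, $b=0$, and the KKT point $(0,0)$. The subproblems have unique solutions, so any sequence satisfying their optimality conditions and (S.2) is a run of the algorithm.

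We look for runs that rotate with a frequency $\omega\in(0,\pi]$, and we write

$$\eta:=e^{-i\omega/2},\qquad z:=\eta^2,\qquad s:=\sin\tfrac\omega2,\qquad c_\omega:=\cos\tfrac\omega2.$$

Then $1-z=2is\eta$. Throughout, $\kappa_0\ge100$ is sufficiently large and $c$ is sufficiently small.

### 5.1 Affine Games

Let $F=M$ be the circulant matrix with eigenvalue $\lambda_m$ for the eigenvector $(e^{2\pi im\nu/N})_\nu$, where $m=0,\dots,N-1$. If $\sum\operatorname{Im}\lambda_m=0$, its diagonal is real and it is the pseudo-gradient of a quadratic game. It is $\rho$-strongly monotone and $L$-Lipschitz if $\operatorname{Re}\lambda_m\ge\rho$ and $|\lambda_m|\le L$. Let $A:=\sqrt{\alpha/\beta}\,I$, where $\alpha=0$ stands for no shared constraint.

We try $x_\nu^k:=e^{i\omega(k+\nu/N)}$ and $\mu^k:=\beta Ax^k/(1-z)$. When player $\nu$ has moved, the player $j$ places earlier in the cyclic order holds $e^{-i\omega j/N}x_\nu^k$, for $0\le j<N$. Summing a geometric series, the partial gradient of $\theta_\nu$ at this point is

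$$\frac{1-z}2\sum_m\lambda_m\Big(\frac1N-it_m\Big)x_\nu^k,\qquad t_m:=\frac1N\cot\frac{\omega-2\pi m}{2N}.$$

The case $M=I$ shows that $\sum t_m=\cot\frac\omega2$. The proximal term contributes $\gamma(1-z)x_\nu^k$, and the constraint contributes $\alpha x_\nu^k/(1-z)$. Dividing by $(1-z)/2$ and separating real and imaginary parts, the optimality conditions become

$$2\gamma+\frac1N\sum_m\operatorname{Re}\lambda_m+\sum_mt_m\operatorname{Im}\lambda_m=\frac{\alpha\cos\omega}{2s^2},\qquad\sum_mt_m\operatorname{Re}\lambda_m=-\alpha\cot\frac\omega2. \tag{21}$$

We have $t_0\ge1/\omega$, $t_1<0$, and $-t_m\ge1/(2\pi m)$ for $1\le m\le N/3$. Thus $t_-:=\sum_m\max\{-t_m,0\}$ satisfies

$$t_-\gtrsim\log N\quad(N\ge3),\qquad t_-=\tfrac12\tan\tfrac\omega4\ge\tfrac\omega8\quad(N=2). \tag{22}$$

**Example 5.1** (pairwise zero-sum, order $L\log N$). Take $\omega=\pi$, $\alpha=0$ and

$$\lambda_m:=\rho-i\,\frac{2\gamma+\rho}{2t_-}\operatorname{sign}t_m.$$

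Here $t_{1-m}=-t_m$, with indices modulo $N$. Hence the imaginary parts sum to zero and (21) holds. The matrix $M-\rho I$ is skew. By (22), $|\lambda_m|\le L$ whenever $\gamma\le c_1L\log N$, for an absolute constant $c_1$.

This example belongs to every class, so from now on we may assume $\gamma\ge c_1L\log2$. Except in Example 5.3, we fix a frequency with

$$2\pi/\omega\in\mathbb N,\qquad\omega\le\tfrac15,\qquad\gamma\omega\le L/8,\qquad\omega\gtrsim L/\gamma. \tag{23}$$

The next two examples solve (21) in the same way. Put

$$r:=\frac{(\rho+\alpha)\cot(\omega/2)}{t_-}.$$

Let $\operatorname{Re}\lambda_m:=\rho+r$ if $t_m<0$, and $\operatorname{Re}\lambda_m:=\rho$ otherwise. This solves the second equation. Let $\operatorname{Im}\lambda_0:=-\xi$ and $\operatorname{Im}\lambda_1:=\xi$, with all other imaginary parts zero. The first equation determines $\xi$, and

$$|\xi|\le\omega\Big(\Big|2\gamma-\frac{\alpha\cos\omega}{2s^2}\Big|+\rho+r\Big).$$

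**Example 5.2** (affine, orders $L\kappa^{1/2}$ and $L\kappa\log N$). Take $\alpha=0$. By (22) and (23), we have $r\le L/100$ if $N=2$ and $\gamma\le cL\kappa^{1/2}$, and also if $N\ge3$ and $\gamma\le cL\kappa\log N$. Then $|\xi|\le L/2$, and so $|\lambda_m|\le L$.

**Example 5.3** ($N\ge3$, pairwise zero-sum with a shared constraint, order $L\kappa\log^2N$). Take $\omega:=\sqrt{\rho/\gamma}\le\frac15$ and $\alpha:=4\gamma s^2/\cos\omega\le2\rho$. Then $r\le6\sqrt{\rho\gamma}/t_-\le L/100$ for $\gamma\le cL\kappa\log^2N$, and $|\xi|\le L/100$. This gives an affine example

$$M=\rho I+Q+J,$$

where $J$ is skew with zero diagonal, $0\preceq Q\preceq rI$, and $Q$ annihilates constant vectors.

To make it pairwise zero-sum, we move $Q$ into the penalty term. Let

$$A:=\big((\alpha I+Q)/\beta\big)^{1/2},\qquad F:=\rho I+J+U'-U'^*,$$

with a strictly upper triangular $U'$ to be chosen. Keep $x^k$, and define $\mu^k$ by the same formula as before. The optimality conditions acquire the additional term

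$$\frac z{1-z}Qx^k+(zU'-U'^*)x^k.$$

Put $u:=x^0/\|x^0\|$ and $v:=Qu/(2s)$. The additional term vanishes if $\eta U'$ is the strictly upper triangular part of $iH$, where $H$ is Hermitian, has zero diagonal and satisfies $Hu=v$.

Such an $H$ exists. Since $u^*v$ is real, the matrix $H_0:=vu^*+uv^*-(u^*v)uu^*$ is Hermitian and $H_0u=v$. Let $P:=I-uu^*$. For $h\in\mathbb R^N$, the diagonal entries of $P\operatorname{diag}(h)P$ are $(1-\frac2N)h_\nu+N^{-2}\sum_ih_i$. This linear map of $h$ has an inverse of norm at most $3$. Hence $H:=H_0-P\operatorname{diag}(h)P$ has zero diagonal for a suitable $h$, and its Frobenius norm is at most $12\|v\|$.

The vector $u$ is within distance $\omega$ of a constant vector, so $\|v\|\le r\omega/(2s)\le2r$. Thus $\|U'-U'^*\|\le24r$, and Assumption 3.1 holds.

In the remaining examples $N=2$, and the run is

$$x_1^k:=e^{i\omega k},\qquad x_2^k:=e^{i\omega(k+1/2)}. \tag{24}$$

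**Example 5.4** (affine zero-sum with a shared constraint, order $L\kappa^{1/2}$). Let

$$Ax:=\sqrt{\alpha/\beta}\,(x_1-x_2),\qquad F(x):=(\rho x_1+\xi x_2,\ \rho x_2-\bar\xi x_1),$$

and $\mu^k:=\beta Ax^k/(1-z)$. With $\zeta:=2i\gamma s+(\rho+\alpha)\bar\eta-\alpha/(1+\eta)$, the two optimality conditions become

$$\zeta-\alpha+\xi=0,\qquad\zeta-\bar\xi=0.$$

Take $\alpha:=\rho c_\omega/(1-c_\omega)$. Then $\operatorname{Re}\zeta=(\rho+\alpha)c_\omega-\alpha/2=\alpha/2$, so $\xi:=\bar\zeta$ satisfies both conditions.

For $\gamma\le cL\kappa^{1/2}$ we have $\alpha\le10\rho/\omega^2\le L/8$. Also $|\xi|\le\gamma\omega+\rho+2\alpha$. Hence Assumption 3.1 holds.

### 5.2 Nonlinear Games

Along (24), player 1 stops at the points $e^{i\omega k}(1,\eta)$ and player 2 at the points $e^{i\omega(k+1/2)}(\eta,1)$. By (23), these form two finite families. We prescribe data at $(1,\eta)$ and $(\eta,1)$ and rotate all vectors along the respective family.

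We take

$$F(x):=\rho x+i\xi(x_2,x_1)+G(x)$$

with $\xi$ real and $G$ monotone. The linear part is zero-sum. The optimality conditions reduce to

$$G_1(1,\eta)=G_2(\eta,1)=-\rho-i(2\gamma s+\xi)\eta. \tag{25}$$

After scaling the costs and $\gamma$, we may assume $L=4$. In both examples $G$ is $2$-Lipschitz and $|\xi|\le\gamma\omega+\rho$, so Assumption 3.1 holds.

**Example 5.5** (zero-sum, order $L\kappa^{1/4}$). Let $\xi:=-2\gamma s$ and $t:=(1-c_\omega)/4\ge\omega^2/40$. For $\gamma\le cL\kappa^{1/4}$ we have $\rho\le t^2/2$. We apply Lemma 2.5 to the following data.

| Family | $(u,v)$ | $(p,q)$ | $k$ |
|---|---|---|---|
| 1 | $(1+\rho,\ (1-t)\eta)$ | $(-\rho,\ -t\eta)$ | $0$ |
| 2 | $((1-t)\eta,\ 1+\rho)$ | $(t\eta,\ \rho)$ | $5\rho$ |

To verify (3), let $\phi$ be the relative rotation angle of the data $i$ and $j$.

- If $i$ and $j$ lie in the same family, the left-hand side is $(1-\cos\phi)\big(\rho(1+\rho)-t(1-t)\big)\le0$.
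- If $i$ lies in family 1 and $j$ in family 2, it is at most $2\rho(2+\rho)\le5\rho$.
- If $i$ lies in family 2 and $j$ in family 1, it equals $2t\big((1+\rho)c_\omega\cos\phi-1+t\big)\le2t(\rho-3t)\le-5\rho$.

The resulting convex-concave function has $\nabla_1K(1,\eta)=-\rho$ and $\nabla_2K(\eta,1)=\rho$, with the rotated values at the rotated points. Thus $G:=(\nabla_1K,-\nabla_2K)$ satisfies (25).

**Example 5.6** (arbitrary coupling, order $L\kappa$). Let $\xi:=-2\gamma s-\rho$ and $p:=-\rho+i\rho\eta$. Prescribe the gradient $(p,(2\rho-p)\eta)$ at $(1,\eta)$, and the swapped vector at $(\eta,1)$. These vectors have squared norm at most $20\rho^2$. For $\gamma\le cL\kappa$ we have $\rho\le s/40$. We check the hypothesis of Lemma 2.4 with $\Lambda=1$.

Within one family, its left-hand side is $2\rho(1-\cos\phi)$, and its right-hand side is at most $20\rho^2(1-\cos\phi)$.

For points in different families, $s\le\frac1{10}$ gives

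$$\big|\bar p\eta+(2\rho-\bar p)\bar\eta\big|=2\rho\,\big|c_\omega(1-s)+is(2-s)\big|\le2\rho\sqrt{1-2s+5s^2}\le2\rho-\rho s.$$

So the left-hand side is at least $\rho s$, while the right-hand side is at most $40\rho^2$.

Lemma 2.4 therefore provides a convex function $\Phi$, and $G:=\nabla\Phi$ satisfies (25).

### 5.3 Proof of Theorem 3.3

Statement (a) follows from Theorems 4.2, 4.5 and 4.6(c), together with Lemma 4.1. Statement (b) follows from Examples 5.1–5.6, since an example for one class also belongs to every larger class.

For the upper bound in (c), take $\gamma=C\Gamma$. For arbitrary coupling, use (7). In the other three classes (9) holds with an absolute constant. The argument for (11), with $\rho$ in place of $\varepsilon_0$, then shows that the error is halved every $O(\gamma/\rho)$ iterations.

For the lower bound, (b) forces $\gamma>c\Gamma$. The game $F=\rho I$, $\varphi=0$ belongs to every class, and on it $\|x^k\|=(1+\rho/\gamma)^{-k}\|x^0\|$. □

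## 6 Final Remarks

Under Assumption 3.1, Theorem 3.3 determines the order of the regularization that the Gauss–Seidel ADMM needs in each class of Table 1. It also shows that the quadratic penalty can be harmful. For affine, pairwise zero-sum games with $N\ge3$ players and a shared constraint, the method requires $\gamma$ of order $L\kappa\log^2N$. Without the penalty term, order $L\log N$ suffices.

Our results have several limits. The absolute constants have not been optimized. We use Lipschitz continuity and, except in Theorem 4.6, strong monotonicity in all variables, whereas [3] needs only partial versions of these properties. The lower bounds concern the cyclic order and a constant parameter common to all players. Whether player-dependent or adaptive parameters, such as those in [3, Sec. 5], can improve the exponents in Theorem 3.3(c) is not decided here.
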